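# The Price of Plug and Play in Multi-Cluster Aggregative Games: Near-Optimal Nash Equilibrium Tracking on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how much communication is needed to keep a multi-cluster aggregative game near its Nash equilibrium while agents join and leave. The games have smooth, strongly convex agent costs, bounded decisions and a uniformly strongly monotone pseudo-gradient. The number of clusters, the decision dimension and the conditioning are treated as constants. Each cluster has $\Theta(n)$ agents, placed arbitrarily on a fixed network with $N\le n$ nodes, and a coordinator that can broadcast. Let $P(r)$ be the largest number of nodes at distance at least $r$ from each other and from the coordinator. For every root-mean-square accuracy $\varepsilon$ between $C/n$ and a small constant, $n$ arrivals and departures cost
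$$\tilde\Theta\Big(\frac1\varepsilon\,\max_{r\ge1}\ r\min\big\{\sqrt{P(r)},\,1/\varepsilon\big\}\Big)$$
messages in the worst case. The upper bound holds against an adaptive adversary. The lower bound holds for all protocols with $O(\log n)$-bit messages and polynomially many communication slots per event. On a star or a planar grid the cost is $\tilde O(\sqrt N/\varepsilon)$. If either the broadcast or the randomization is removed, it becomes $\tilde\Theta(N/\varepsilon)$ on every network.

## I. Introduction

Large multi-agent systems often combine cooperation within groups and competition between groups. Their membership also changes over time, and each arrival or departure moves the equilibrium decision of every remaining agent. In the long run, the cost of following the equilibrium therefore matters more than the cost of computing it once. This paper determines that cost.

### A. Multi-Cluster Games and Open Systems

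In a multi-cluster game the players are teams of agents [2]. In an aggregative game the players interact through an average [3]. Chen and Yi [1] combined the two models and proposed a hybrid architecture, in which coordinators broadcast aggregates and agents track their cluster's gradient over a local network. They established linear convergence for a fixed population. A later mirror descent method is given in [4].

Changing populations have been studied for consensus [5] and optimization [6], and time-varying games in [7]. The closest work is that of Lei et al. [8], who extend gradient tracking to open multi-coalition games. In methods based on gradient tracking or ADMM, all nodes transmit at each iteration.

Communication bounds are known for simpler monitoring problems. On a star with $N$ sites, randomization reduces the cost of tracking a count from order $N/\varepsilon$ to $\sqrt N/\varepsilon$ per doubling [9], even for adaptive inputs [10]. Related lower bounds appear in [11]. Quantiles of static data can be collected over a tree of depth $D$ at cost about $\sqrt{ND}/\varepsilon$ [12]. Centralized minimization of a growing sum is studied in [13]. To our knowledge, no earlier work gives matching communication bounds for tracking an equilibrium.

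### B. Motivations

Two advantages are claimed for the architecture of [1]: it reduces communication, and it supports "plug and play". The evidence given there is a count of estimator dimensions and simulations with fixed populations of different sizes. This leaves three questions.

1. How many messages does an arrival or departure necessarily cause?
2. Does a broadcasting coordinator have a provable advantage over a fully distributed network?
3. How much is lost when gradients travel over the local network instead of directly to the coordinator? These are the two topologies compared in [1, Remark 1].

### C. The Energy Internet

In the application of [1], the clusters are regions and the agents are energy hubs. When a hub connects, prices move, and the other hubs react according to their private costs. Our main lower bound comes from this reaction. It holds even though the replacements that move the price are public and take place at the coordinator's own node.

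### D. Contributions

The results hold under Assumptions 1 and 2, in the model of Section II-D. A *turnover* is a period with up to $n$ events, and $\Gamma_\varepsilon$ is the maximum in the abstract.

1. We give an algorithm with $\tilde O(\Gamma_\varepsilon/\varepsilon)$ messages and $O(1/\varepsilon)$ broadcasts per turnover, for $\varepsilon\ge C/n$ (Theorem 1). It uses no agent identities.
2. For $n\ge N$ and small $\varepsilon\ge1/n$, we prove that $\tilde\Omega(\Gamma_\varepsilon/\varepsilon)$ messages are necessary on every network. Deterministic protocols, and protocols without broadcast, need $\tilde\Omega(N/\varepsilon)$ (Theorem 2).
3. For $\varepsilon\le N^{-1/2}$, a planar grid is as good as direct links to the coordinator, up to logarithms. Long radial feeders are not (Section V).

Several ingredients have precedents. The gain from independent, unbiased errors is the idea behind [9] and [12]. Our two recursions adapt recursive momentum [14] and damped error compensation [15]. The lower bounds use random bumps, as in Monte Carlo complexity [16], and families of network cuts, as in [17]. The main new step is to combine estimators at all distance scales, inside the equilibrium feedback loop, without amplifying the traffic from one scale to the next.

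Section II formulates the problem and Section III gives the algorithm. Section IV contains the proofs, and Section V applies the results.

### E. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B$ for the unit ball of $\mathbb R^q$, and $\Pi_X$ for projection onto $X$. For a random vector $Y$, let $\|Y\|_{\rm rms}=(\mathbb E\|Y\|^2)^{1/2}$. Entropy $\mathsf H$ is measured in bits.

The letters $C,C_1,C_2,\dots$ denote positive constants bounded by polynomials in the parameters $m,q,\beta,1/\eta$ introduced below. The value of $C$ may change between occurrences. Tildes hide such constants and powers of $\log(nN)$.

## II. Game Formulation

### A. Open Multi-Cluster Aggregative Games

There are $m$ clusters. Cluster $j$ currently consists of a set $\mathcal S_j$ of $n_j$ agents. Agent $i$ chooses $x_i\in X_i$ and has cost $\theta_i(x_i,v(x))$, where
$$v(x)=(v^1,\dots,v^m),\qquad v^j=\frac1{n_j}\sum_{i\in\mathcal S_j}x_i .$$
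Each cluster minimizes the sum of its agents' costs.

At each time step at most one *event* occurs: an agent joins with its own $(X_i,\theta_i)$, or an agent leaves. Fix a nominal cluster size $n$, and put
$$\langle x,x'\rangle=\frac1n\sum_i x_i^Tx_i',\qquad |x|=\langle x,x\rangle^{1/2},$$
where the sum runs over all agents present.

### B. Example of the Energy Internet

A hub in region $j$ has cost $\theta_i=c_i(x_i)-p^j(v)^Tx_i$. Here $c_i$ is its private operating cost and $p^j$ is an affine price map. All our lower bounds use games of this form, with piecewise quadratic $c_i$.

### C. Basic Analysis

A *signal* is a pair $s=(v,g)\in B^m\times B^m$. For $i\in\mathcal S_j$ define
$$F_i(x_i,s)=\nabla_{x_i}\theta_i(x_i,v)+g^j,\qquad y_i(x_i,v)=\nabla_{v^j}\theta_i(x_i,v).$$
The true signal of a profile is $S(x)=(v(x),g(x))$, where $g^j(x)$ is the average of $y_i(x_i,v(x))$ over cluster $j$. The pseudo-gradient of the game is $\Theta(x)=F(x,S(x))$.

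**Assumption 1.** Each $X_i\subseteq B$ is nonempty, closed and convex. On $B\times B^m$, each $\theta_i$ has a 1-Lipschitz gradient, is $\eta$-strongly convex in $x_i$, and satisfies $\|\nabla_v\theta_i\|\le1$.

**Assumption 2.** For a fixed $\beta\ge2$, every population that occurs has $n\le n_j\le\beta n$ for all $j$. Its pseudo-gradient is $\eta$-strongly monotone on $\prod_iX_i$.

The constants equal to 1 are a choice of units. Boundedness, which [1] does not need, limits the influence of a single newcomer.

Each cluster's cost is convex in its own decisions. The Nash equilibrium $x^*$ is therefore the unique solution of the variational inequality for $\Theta$ [18]. Define the *response*
$$R_i(s)=\arg\min_{x_i\in X_i}\ \theta_i(x_i,v)+(g^j)^Tx_i .$$
Then $x_i^*=R_i(S(x^*))$. Jensen's inequality gives $\|v(x)-v(x')\|\le|x-x'|$, and the assumptions give
$$\begin{gathered}\|S(x)-S(x')\|\le C|x-x'|,\qquad \|R_i(s)-R_i(s')\|\le C\|s-s'\|,\\ |F(x,s)-F(x',s')|\le|x-x'|+C\|s-s'\|.\end{gathered}\tag{1}$$

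In particular, $\Theta$ is $L$-Lipschitz with one constant $L\le C$ for all populations. Put $\gamma=\eta/L^2$ and $\mu=\eta^2/(4L^2)$. The projected step $x\mapsto\Pi(x-\gamma\Theta(x))$ fixes $x^*$ and contracts by the factor $\sqrt{1-\eta^2/L^2}\le1-2\mu$.

### D. Communication Topology

Each cluster has a fixed connected undirected graph with at least two nodes. Its coordinator sits at a root node $o$. Agents plug into nodes, and a node may serve any number of them. A node knows the costs of its own agents and sets their decisions. The graphs, the parameters, the clock and the initial population are known in advance, so start-up is not charged.

Fix a sufficiently large constant $A$. After the event in a time step, a protocol may use up to $n^A$ synchronous slots. In each slot it may send any number of *messages*, each carrying at most $A\log_2n$ bits across one edge. Nodes may use private or shared coins.

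Coordinators may broadcast to their clusters and exchange information with one another. These operations are not charged, which only strengthens the lower bounds. Our algorithm uses $O(1/\varepsilon)$ of them per turnover.

A protocol has **accuracy** $\varepsilon$ if, at the end of every time step, the decisions $x$ and the coordinators' estimate $\hat v$ satisfy
$$\mathbb E|x-x^*|^2\le\varepsilon^2,\qquad \mathbb E\|\hat v-v(x^*)\|^2\le\varepsilon^2$$
for the current equilibrium $x^*$. Its **cost** is the worst-case expected number of messages in $n$ consecutive time steps.

Our upper bound allows events chosen by an adversary who sees all states and all past coins. Our lower bounds use event sequences fixed in advance.

For a rooted graph, let $N$ be the number of non-root nodes and $D$ the largest distance from $o$. For an integer $r\ge1$, call a set of nodes *$r$-separated* if its members are at distance at least $r$ from each other and from $o$. Let $P(r)$ be the largest size of such a set, and define
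$$\Gamma_\varepsilon=\max_{r\ge1}\ r\min\{\sqrt{P(r)},\,1/\varepsilon\}.\tag{2}$$
In the theorems, $N$, $D$ and $\Gamma_\varepsilon$ denote maxima over the clusters. We assume $n\ge N$ throughout.

## III. Algorithm Design

To see where (2) comes from, consider $k$ groups of agents at mutual distance $r$. If their reporting errors are uncorrelated, each may be of size $\varepsilon/\sqrt k$. The groups' contributions move by $O(1)$ in total during a turnover. This calls for about $\sqrt k/\varepsilon$ reports, each traveling distance $r$.

The reports made at one scale become the input at the next, so each scale must add very little movement of its own. We achieve this by correcting old errors slowly.

The algorithm performs one *round* every $\delta n$ time steps, where $\delta n$ is an integer and $\delta$ is of order $\varepsilon$. Its main component is a *tracker*. This maintains at the root an estimate $\hat Z$ of a sum of node inputs $z_a(t)\in\mathbb R^p$, where $t$ is the round index.

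**Levels.** For each $\ell\ge0$, choose greedily a maximal $2^\ell$-separated set $A_\ell$. Every node is at distance less than $2^\ell$ from $A_\ell\cup\{o\}$. The set $A_\ell$ is empty exactly when $\ell\ge J:=\lfloor\log_2D\rfloor+1$. Let $\ell_0\ge0$ be the least index such that $|A_\ell|\le\varepsilon^{-2}$ for all $\ell\ge\ell_0$. Ties between nearest nodes are broken in a fixed way.

**Rounding.** Let $Q_h(u)$ round each coordinate of $u$ to an adjacent multiple of $h$, without bias and with fresh coins. Then
$$\mathbb EQ_h(u)=u,\quad \mathbb E\|Q_h(u)\|_1=\|u\|_1,\quad \mathbb E\|Q_h(u)-u\|^2\le h\|u\|_1.\tag{3}$$
The vector $Q_h(u)$ is sent along a shortest path as $\|Q_h(u)\|_1/h$ *tokens*. A token names a tracker, a level, a destination, a coordinate and a sign, so it fits in one message per edge. Sending zero costs nothing.

**Parameters.** For a constant $\Lambda\ge1$ chosen later, and for $\ell_0\le\ell<J$, put
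$$h_*=\frac{\delta^2}{2\Lambda},\qquad \lambda_\ell=\frac1{\sqrt{pJ|A_\ell|}},\qquad h_\ell=\frac{\lambda_\ell\,\delta}{5\Lambda J}.$$

---

**Algorithm 1: Tracker**

*Initialize.* Attach each node to its nearest node $b\in A_{\ell_0}\cup\{o\}$. Let $Y_b$ be the sum of the inputs $z_a(0)$ attached to $b$. Set $\hat Z=\sum_az_a(0)$. Set the *backlog* $w_{b,\ell}=0$ for $b\in A_\ell$ and $\ell_0\le\ell<J$.

*Round $t$.*

1. Each node $a$ sends $Q_{h_*}\big(z_a(t)-(1-\delta)z_a(t-1)\big)$ to the node it is attached to. Each $b\in A_{\ell_0}\cup\{o\}$ replaces $Y_b$ by $(1-\delta)Y_b$ plus the sum it received.
2. For $\ell=\ell_0,\dots,J-1$ in turn, each $b\in A_\ell$ computes its inflow $\Delta$. This is the change in $Y_b$ if $\ell=\ell_0$, and otherwise the sum just received from level $\ell-1$. The node sends
$$Q=Q_{h_\ell}(\Delta+\lambda_\ell w_{b,\ell})$$
to its nearest node in $A_{\ell+1}\cup\{o\}$, and sets $w_{b,\ell}\leftarrow w_{b,\ell}+\Delta-Q$.
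3. The root adds to $\hat Z$ the change in $Y_o$ and everything it received in step 2.

---

Each cluster runs two trackers. A node's input is the sum of the contributions of the agents it currently serves.

---

**Algorithm 2: Plug-and-play Nash equilibrium tracking**

*Initialize* at the equilibrium of the initial population, with $\hat s=(\hat v,\hat g)=S(x^*)$.

*Between rounds,* a newcomer takes the decision $R_i(\hat s)$ and the other agents keep theirs.

*In each round:*

1. Every agent sets $x_i\leftarrow\Pi_{X_i}\big(x_i-\gamma F_i(x_i,\hat s)\big)$.
2. Cluster $j$ runs one round of its first tracker with contributions $(1,x_i)/n$, and obtains $(\hat\nu^j,\hat X^j)$. The coordinators exchange and broadcast
$$\hat v^j=\Pi_B\big(\hat X^j/\max\{1,\hat\nu^j\}\big).$$
3. Cluster $j$ runs one round of its second tracker with contributions $y_i(x_i,\hat v)/n$, and obtains $\hat G^j$. Its coordinator broadcasts
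$$\hat g^j=\Pi_B\big(\hat G^j/\max\{1,\hat\nu^j\}\big).$$

---

**Remark 1.** Step 1 is the decision update of [1], with a projection. The saving comes from the way the sums are collected. A round takes $O(D)$ slots, and a coordinator keeps only $O(mq)$ numbers of changing state.

## IV. Main Results

### A. Preliminary Results

In the first two lemmas, a new population arises from an old one by at most $\delta n$ events. The symbols $S'$, $\Theta'$ and $x^{*\prime}$ refer to the new population.

**Lemma 1.** If an old profile $x$ and a new profile $x'$ agree on their common agents, then $\|S'(x')-S(x)\|\le C\delta$.

*Proof.* First add the newcomers and then delete the departed agents, so that every cluster always has at least $n$ members. Each operation changes an average of vectors in $B$ by at most $2/n$. Hence $v$ changes by at most $2\delta$.

For $g^j$, changing the argument $v$ of the $y_i$ contributes at most $2\delta$. Changing the membership contributes at most another $2\delta$. ∎

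**Lemma 2.** Let $x$ be an old profile and $\hat s$ a signal. Put $d=|x-x^*|$ and $e=\|\hat s-S(x)\|$. Let $x'$ agree with $x$ on the common agents and equal $R_i(\hat s)$ on the newcomers, and let $x^+=\Pi(x'-\gamma F(x',\hat s))$. If $\delta\le1/C$ for a suitable $C$, then
$$|x'-x^{*\prime}|\le(1+\mu)d+C(e+\delta),\tag{4}$$
$$|x^+-x^{*\prime}|\le(1-\mu)d+C(e+\delta).\tag{5}$$

*Proof.* Let $s^*=S(x^*)$, and define a profile of the new population by $x_i^\circ=R_i(s^*)$. It agrees with $x^*$ on the common agents. Lemma 1 and (1) therefore give
$$|\Theta'(x^\circ)-F(x^\circ,s^*)|\le C\delta.$$
The optimality conditions for $x^\circ$ and $x^{*\prime}$ imply
$$\langle F(x^\circ,s^*),x^\circ-x^{*\prime}\rangle\le0\le\langle\Theta'(x^{*\prime}),x^\circ-x^{*\prime}\rangle.$$
By strong monotonicity,
$$\eta|x^\circ-x^{*\prime}|^2\le\langle\Theta'(x^\circ)-F(x^\circ,s^*),x^\circ-x^{*\prime}\rangle,$$
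so $|x^\circ-x^{*\prime}|\le C\delta$.

There are at most $\delta n$ newcomers, and $\|\hat s-s^*\|\le e+Cd$. Hence
$$|x'-x^\circ|\le d+C\sqrt\delta\,(e+d).$$
This proves (4) once $C\sqrt\delta\le\mu$.

Lemma 1 also gives $\|\hat s-S'(x')\|\le e+C\delta$. Thus $x^+$ is within $C(e+\delta)$ of the exact projected step from $x'$. That step contracts by $1-2\mu$, and $(1-2\mu)(1+\mu)\le1-\mu$. This proves (5). ∎

The next lemma allows the inputs to depend on all earlier coins. This is needed because they depend on the broadcast estimates, even when the events are fixed in advance.

**Lemma 3.** Let $\delta\le1$. Suppose that, up to round $T$, the inputs of a tracker satisfy
$$\sum_a\|z_a(t)\|_1\le\Lambda,\qquad \mathbb E\sum_a\|z_a(t)-z_a(t-1)\|_1\le\Lambda\delta.\tag{6}$$
Then in each round $t\le T$,
$$\Big\|\hat Z(t)-\sum_az_a(t)\Big\|_{\rm rms}\le2\delta,$$
and the expected number of messages in that round is at most
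$$\Lambda^2\big(8\varepsilon/\delta+50\sqrt p\,J^{5/2}\big)\Gamma_\varepsilon .$$

*Proof.* Order all rounding operations in time. Their errors $\zeta=u-Q_h(u)$ are martingale differences, and so they are mutually orthogonal in mean square.

*Step 1 of the tracker.* By (6), the vectors being rounded have total expected $\ell_1$ norm at most $2\Lambda\delta$. The discrepancy $\mathcal E=\sum_az_a-\sum_bY_b$ satisfies $\mathcal E(t)=(1-\delta)\mathcal E(t-1)+\sum\zeta$. By (3),
$$\mathbb E\|\mathcal E(t)\|^2\le(1-\delta)\,\mathbb E\|\mathcal E(t-1)\|^2+2\Lambda\delta h_*.$$
The last term equals $\delta^3$, so $\mathbb E\|\mathcal E(t)\|^2\le\delta^2$ by induction.

Similarly,
$$\mathbb E\sum_b\|Y_b(t)\|_1\le(1-\delta)\,\mathbb E\sum_b\|Y_b(t-1)\|_1+2\Lambda\delta,$$
so this quantity never exceeds $2\Lambda$. It follows that
$$\mathbb E\sum_b\|Y_b(t)-Y_b(t-1)\|_1\le4\Lambda\delta.\tag{7}$$

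The expected number of tokens is at most $2\Lambda\delta/h_*=4\Lambda^2/\delta$. If $\ell_0=0$, they cross no edge. Otherwise $|A_{\ell_0-1}|>\varepsilon^{-2}$, so (2) gives $2^{\ell_0}\le2\varepsilon\Gamma_\varepsilon$. Step 1 therefore costs at most $8\Lambda^2(\varepsilon/\delta)\Gamma_\varepsilon$ messages in expectation.

*Step 2 of the tracker.* Write $u_{b,\ell}=\Delta+\lambda_\ell w_{b,\ell}$ for the vector being rounded. The backlog update is
$$w_{b,\ell}(t)=(1-\lambda_\ell)\,w_{b,\ell}(t-1)+\zeta_{b,\ell}(t).\tag{8}$$
Define
$$U_\ell(t)=\mathbb E\sum_{b\in A_\ell}\|u_{b,\ell}(t)\|_1,\qquad W_\ell(t)=\mathbb E\sum_{b\in A_\ell}\|w_{b,\ell}(t)\|^2,$$
and put $U_{\ell_0-1}=4\Lambda\delta$. By (3), (7), (8) and the Cauchy–Schwarz inequality,
$$\begin{aligned}U_\ell(t)&\le U_{\ell-1}(t)+\lambda_\ell\sqrt{p|A_\ell|\,W_\ell(t-1)},\\ W_\ell(t)&\le(1-\lambda_\ell)W_\ell(t-1)+h_\ell U_\ell(t).\end{aligned}$$

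Suppose $W_\ell(t-1)\le\delta^2/J$ at all levels, as holds initially. Each level then adds at most $\delta/J$ in the first inequality, so $U_\ell(t)\le5\Lambda\delta$. The second inequality and the choice of $h_\ell$ give $W_\ell(t)\le\delta^2/J$. Both bounds therefore hold in all rounds.

The expected number of tokens at level $\ell$ is at most
$$5\Lambda\delta/h_\ell=25\Lambda^2J^{3/2}\sqrt{p|A_\ell|}.$$
Each crosses fewer than $2^{\ell+1}$ edges. Since $|A_\ell|\le\min\{P(2^\ell),\varepsilon^{-2}\}$, we have $2^\ell\sqrt{|A_\ell|}\le\Gamma_\varepsilon$. Summing over at most $J$ levels gives the second term of the message bound.

*The error at the root.* Everything received in step 2 is either passed on or kept as backlog. Hence
$$\sum_bY_b-\hat Z=\sum_{b,\ell}w_{b,\ell}.$$
By (8), each backlog is a combination of its own rounding errors with deterministic coefficients. Distinct backlogs are therefore orthogonal, and their sum has mean square $\sum_\ell W_\ell\le\delta^2$. Adding the bound on $\mathcal E$ completes the proof. ∎

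### B. Convergence Analysis

**Theorem 1.** Suppose Assumptions 1 and 2 hold. There is a constant $C$ such that, for $C/n\le\varepsilon\le1$ and suitable $\delta$ and $\Lambda$, Algorithm 2 has accuracy $\varepsilon$ against every adaptive adversary. Its cost is at most
$$C\,(1+\log_2D)^{5/2}\ \frac{\Gamma_\varepsilon}{\varepsilon}.$$
In the same range there is a deterministic protocol without broadcast that has accuracy $\varepsilon$ and cost at most $CN/\varepsilon$.

*Proof.* Let $d_t=|x-x^*|$ and $e_t=\|\hat s-S(x)\|$ at the end of round $t$. Then $d_0=e_0=0$. Take $\delta$ small enough for Lemma 2.

We first pass from tracker errors to signal errors. The exact sums in the first tracker of cluster $j$ are $(\nu,\nu v^j)$, where $\nu=n_j/n\ge1$. Since $v^j\in B$,
$$\|\hat v^j-v^j\|\le\|\hat X^j-\nu v^j\|+|\hat\nu^j-\nu|.$$
The same estimate compares $\hat g^j$ with the average of $y_i(x_i,\hat v)$, and that average is within $\|\hat v-v(x)\|$ of $g^j(x)$. Lemma 3 now gives a constant $C_1$, **independent of $\Lambda$**, with two properties:

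- If the first trackers satisfy (6) through round $t$, then $\|\hat v-v(x)\|_{\rm rms}\le C_1\delta$ in that round.
- If all trackers satisfy (6) through round $t$, then $\|e_t\|_{\rm rms}\le C_1\delta$.

We prove by induction that all trackers satisfy (6) and that $\|d_t\|_{\rm rms}\le C_2\delta$. The first condition in (6) holds whenever $\Lambda\ge\beta(1+\sqrt q)$.

Assume the claim through round $t$. Let $x'$ and $x^+$ be the profiles before and after the gradient step in round $t+1$. By (5) and Minkowski's inequality,
$$\|d_{t+1}\|_{\rm rms}\le(1-\mu)C_2\delta+C(C_1+1)\delta.$$
This is at most $C_2\delta$ for $C_2=C(C_1+1)/\mu$. Adding (4) and (5) also gives
$$|x^+-x'|\le C(d_t+e_t+\delta).$$

The inputs of a first tracker change by at most $C\delta+C|x^+-x'|$ in total $\ell_1$ norm. The first term accounts for arrivals and departures, and the second for the gradient step. The expectation is at most $C_3\delta$. If $\Lambda\ge C_3$, the first trackers thus satisfy (6) through round $t+1$.

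Next, Lemma 1 gives
$$\|\hat v_{t+1}-\hat v_t\|\le\|\hat v_{t+1}-v(x^+)\|+|x^+-x'|+C\delta+e_t,$$
and the right side has expectation at most $C\delta$. The inputs of a second tracker change by at most
$$C\big(\delta+|x^+-x'|+\|\hat v_{t+1}-\hat v_t\|\big),$$
which has expectation at most $C_4\delta$. None of $C_1,\dots,C_4$ depends on $\Lambda$. Choosing $\Lambda=\max\{C_3,C_4,\beta(1+\sqrt q)\}$ closes the induction.

Between rounds, (4) and Lemma 1 bound both errors in the definition of accuracy by $C(d_t+e_t+\delta)$. So both have root mean square at most $C_5\delta$ at all times. Enlarge $C_5$ so that Lemma 2 applies for $\delta\le1/C_5$, and set
$$\delta=\lfloor\varepsilon n/C_5\rfloor/n.$$
For $\varepsilon\ge C_5/n$ we have $\varepsilon/(2C_5)\le\delta\le\varepsilon/C_5$. A turnover contains at most $1/\delta+1$ rounds, and Lemma 3 gives the stated cost.

For the last assertion, round each node input to $O(\log n)$ bits per coordinate and sum the inputs along a spanning tree. Send the signal, rounded toward zero to the same precision, back down the tree. This gives $e_t\le C\delta$ with at most $CN$ messages per round. Lemma 2 then applies as before. ∎

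### C. Lower Bounds

The hard instances use one cluster and one coordinate. All other clusters and coordinates are fixed at zero by the sets $X_i$ and given the cost $\|\cdot\|^2/4$.

Let $\rho_i:\mathbb R\to\mathbb R$ be continuous and piecewise linear, with slopes in $[-3/2,-1/2]$. Give agent $i$ the set $X_i=[-1,1]$ and the cost
$$\theta_i(x,v)=c_i(x)+xv/8,\qquad c_i'(x)=-\rho_i^{-1}(x)/4.\tag{9}$$
The slopes of $c_i'$ lie in $[1/6,1/2]$, and $\Theta_i=c_i'(x_i)+v/4$. Assumption 1 and strong monotonicity therefore hold with $\eta=1/6$. If $v$ equals the average of the values $\rho_i(v)$, and these values lie in $[-1,1]$, then $x_i=\rho_i(v)$ is the equilibrium.

A *transcript* is a list of messages with their edges, directions and slots. Over $3n$ time steps, each entry can be encoded with $O(\log n)$ bits. Using one further bit to end the list, a random transcript $\mathcal T$ with $M$ entries satisfies
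$$\mathsf H(\mathcal T)\le1+O(\log n)\,\mathbb EM.\tag{10}$$
Below, $c_0$ denotes positive constants depending only on $A$.

**Lemma 4.** Fix an $r$-separated set of $k$ nodes, called terminals. Let $\xi_{a,l}$, for terminals $a$ and $1\le l\le K$, be independent uniform signs, with $kK\ge4$. Consider a fixed schedule of at most $3n$ events with the following properties.

- The vector $\xi_a=(\xi_{a,l})_l$ affects only the costs of agents that join within distance $r/4$ of $a$.
- For each $l$, at a fixed time, the equilibrium aggregate is $\bar v_l+\alpha\sum_a\xi_{a,l}$, where $\bar v_l$ and $\alpha$ are fixed numbers.

If $\alpha\sqrt k\ge4\varepsilon$, every protocol with accuracy $\varepsilon$ on these sequences has cost at least $c_0\,rkK/\log n$.

*Proof.* Fix an integer $r'$ with $\lfloor r/4\rfloor\le r'\le\lfloor(r-1)/2\rfloor$. The balls of radius $r'$ around the terminals are disjoint and exclude the root. Let $\mathcal T$ be the transcript on the edges that leave these balls, in both directions.

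Fix all coins. The part of the system outside the balls has no hidden input. Its behavior, including the broadcasts and the estimates $\hat v$, is thus determined by $\mathcal T$.

By induction over the slots, $\xi$ produces a given attainable transcript exactly when each ball, fed the messages and broadcasts determined by that transcript, sends the messages attributed to it. For ball $a$, this condition involves only $\xi_a$. The inputs producing the transcript therefore form a **product set**. In particular, the vectors $\xi_a$ are conditionally independent given $\mathcal F=(\mathcal T,\text{coins})$.

The estimate $\hat v$ is a function of $\mathcal F$. Accuracy therefore gives, for every $l$,
$$\alpha^2\sum_a\mathbb E\operatorname{Var}(\xi_{a,l}\mid\mathcal F)\le\varepsilon^2.$$
So the average of these expected conditional variances is at most $1/16$.

A sign that is positive with probability $\pi$ has entropy at most $2\sqrt{\pi(1-\pi)}$, which is its standard deviation. Subadditivity and Jensen's inequality give $\mathsf H(\xi\mid\mathcal F)\le kK/4$. The coins are independent of $\xi$, so $\mathsf H(\mathcal T)\ge3kK/4$. By (10), at least $c_0kK/\log n$ messages cross this cut in expectation.

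There are at least $r/4$ choices of $r'$. An edge in the cut for $r'$ has an endpoint at distance exactly $r'$ from the terminal set, so each edge lies in at most two of the cuts. Summing over $r'$ and dividing among three turnovers proves the claim. ∎

**Theorem 2.** Let $\eta\le1/6$, $n\ge N$ and $1/n\le\varepsilon\le2^{-13}$. On any network, consider a protocol that has accuracy $\varepsilon$ for every event sequence satisfying Assumptions 1 and 2.

- (a) Its cost is at least $c_0\Gamma_\varepsilon/(\varepsilon\log n)$.
- (b) If it is deterministic, its cost is at least $c_0N/(\varepsilon\log n)$.
- (c) If it uses no broadcast, its cost is at least $c_0N/(\varepsilon\log n)$.

*Proof.* Work in a cluster that attains the relevant maximum.

*The construction for (a) and (b).* Take an $r$-separated set of $k$ terminals and a positive integer $K\le n/8$. Divide $[0,1/8]$ into $K$ cells of width $\omega=1/(8K)$. Let $\psi_l$ be the trapezoid supported on cell $l$ that equals $\omega/8$ on the middle half of the cell. Its nonzero slopes are $\pm1/2$.

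Initially there are $n$ *probes* at the root, with $\rho_i(v)=-v$. Then $n_0=\lfloor n/k\rfloor$ *residents* join at each terminal $a$, with
$$\rho_i(v)=-v+\sum_{l=1}^K\xi_{a,l}\psi_l(v).$$
The population is now $n'=n+kn_0\in[3n/2,2n]$. Finally, the probes leave one at a time, and each is replaced by a probe with $\rho_i(v)=1/2-v$. There are at most $3n$ events, and the population stays in $[n,2n]$.

After $u$ replacements, the equation for the equilibrium aggregate is
$$v=\frac u{4n'}+\frac{n_0}{2n'}\sum_{a,l}\xi_{a,l}\psi_l(v).\tag{11}$$
The numbers $u/(4n')$ run from 0 to at least $1/8$, with spacing at most $\omega/4$. For each $l$, choose one of them, $\bar v_l$, within $\omega/8$ of the center of cell $l$. Put
$$\alpha=\frac{n_0\omega}{16n'},\qquad\text{so that}\qquad \frac1{512kK}\le\alpha\le\frac{\omega}{32k}.$$
The point $\bar v_l+\alpha\sum_a\xi_{a,l}$ lies in the middle half of cell $l$, and hence solves (11). The corresponding decisions lie in $[-1,1]$. So this point is the equilibrium aggregate at that time.

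*(a)* Let $r$ attain the maximum in (2), and take
$$k=\min\{P(r),\lfloor(2^{13}\varepsilon)^{-2}\rfloor\},\qquad K=\Big\lfloor\frac1{2048\,\varepsilon\sqrt k}\Big\rfloor.$$
Then $4\le K\le n/8$ and $\alpha\sqrt k\ge4\varepsilon$. Moreover,
$$rkK\ge\frac{r\sqrt k}{4096\,\varepsilon}\ge c_0\frac{\Gamma_\varepsilon}{\varepsilon}.$$
Lemma 4 gives the bound.

*(b)* Take $r=1$, $k=N$ and $K=\lfloor1/(1024\varepsilon)\rfloor$. Let $\mathcal T$ contain all messages in the cluster. As in Lemma 4, the inputs with a given transcript form a product set on which the estimates are constant.

Fix $l$, and suppose that $f$ of the signs $\xi_{a,l}$ are nonconstant on this set. Two of its members then have equilibrium aggregates that differ by $2\alpha f$. A deterministic protocol is accurate on both, so $f\le\varepsilon/\alpha\le k/2$.

The set therefore has at most $2^{kK/2}$ members. For uniform $\xi$ this gives $\mathsf H(\mathcal T)\ge kK/2$, and (10) proves the claim.

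*(c)* Start with the same $n$ probes. Let $\lfloor n/N\rfloor$ residents with $\rho_i(v)=-v$ join at every non-root node, and let $n'$ be the resulting population. Put $u=\lceil96\varepsilon n\rceil$ and $K=\lfloor n/u\rfloor\ge1/(194\varepsilon)$.

Draw independent uniform signs $\xi_1,\dots,\xi_K$. In block $l$, replace the probes in $u$ designated positions by probes with $\rho_i(v)=(1+\xi_l)/4-v$. At the end of the block, every resident has equilibrium decision $-\alpha(1+\xi_l)$, where $\alpha=u/(8n')\ge6\varepsilon$.

Without broadcast, the decisions at a non-root node $a$ depend only on the coins and on the transcript $\mathcal T_a$ of messages it receives. There are at least $n/2$ residents, spread evenly, so accuracy gives
$$\frac1N\sum_a\mathbb E\operatorname{Var}(\xi_l\mid\mathcal T_a,\text{coins})\le\frac{2\varepsilon^2}{\alpha^2}\le\frac1{16}.$$
The entropy estimate in Lemma 4 yields $\sum_a\mathsf H(\mathcal T_a)\ge3NK/4$. Each message belongs to at most one $\mathcal T_a$. Summing (10) over the nodes and using $K\ge4$ finishes the proof. ∎

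In their common range, Theorems 1 and 2 show that the optimal cost is $\tilde\Theta(\Gamma_\varepsilon/\varepsilon)$ with broadcast and randomization. It is $\tilde\Theta(N/\varepsilon)$ if either is missing.

## V. Application to the Energy Internet

### A. Case 1: Choice of the Subnet Topology

For $\varepsilon\le N^{-1/2}$, the parameter (2) equals $\Gamma=\max_rr\sqrt{P(r)}$, and
$$\max\{\sqrt N,D\}\le\Gamma\le\sqrt{2ND}.$$
The lower estimate takes $r=1$ and $r=D$. For the upper one, follow shortest paths from $r$-separated nodes toward the root. Their first $\lceil r/2\rceil$ nodes form disjoint sets, so $P(r)\le2N/r$.

In a square planar grid, a count of disjoint balls gives $P(r)=O(N/r^2)$. In a system of feeders of length $D$, the endpoints are $D$-separated. This gives the following optimal costs, in the common range of the theorems and for $\varepsilon\le N^{-1/2}$.

| Subnet | With broadcast and randomization | With either missing |
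|---|---|---|
| Direct links to the coordinator | $\tilde\Theta(\sqrt N/\varepsilon)$ | $\tilde\Theta(N/\varepsilon)$ |
| Square planar grid | $\tilde\Theta(\sqrt N/\varepsilon)$ | $\tilde\Theta(N/\varepsilon)$ |
| $N/D$ radial feeders of length $D$ | $\tilde\Theta(\sqrt{ND}/\varepsilon)$ | $\tilde\Theta(N/\varepsilon)$ |
| A single feeder | $\tilde\Theta(N/\varepsilon)$ | $\tilde\Theta(N/\varepsilon)$ |

An accuracy of order $1/n$ is comparable to the influence of one hub. At that accuracy, each arrival or departure costs $\tilde\Theta(\Gamma)$ messages on average over a worst-case turnover.

### B. Case 2: One Quadratic Hub per Node

Theorem 2 places several agents at one node and uses piecewise quadratic costs. The example in [1] has one hub per node and quadratic costs. At accuracy of order $N^{-1/2}$, Theorem 1 is nearly optimal on every graph under these restrictions too.

**Proposition 1.** Let $n=N\ge256$ and $\varepsilon=1/(128\sqrt N)$. Suppose each non-root node of a cluster serves one hub of the form (9) with quadratic cost. Hubs may be replaced, with the successor joining just before its predecessor leaves. Every protocol with accuracy $\varepsilon$ on these sequences has cost at least $c_0\Gamma/(\varepsilon\log N)$.

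*Proof.* Choose an $r$-separated set of $k$ terminals with $r\sqrt k=\Gamma\ge\sqrt N$. Put
$$n_0=\big\lceil\sqrt{N/k}\,/4\big\rceil\le\lceil r/4\rceil.$$
For each terminal, take the first $n_0$ nodes on a shortest path to the root. These groups are disjoint and lie within distance $r/4$ of their terminals.

Initially all hubs have $\rho_i(v)=-v$. In each of $K=\lfloor N/(kn_0)\rfloor\ge1$ blocks, replace the hubs of every group $a$ by hubs with $\rho_i(v)=(1+\xi_{a,l})/4-v$, where $l$ is the block index.

After block $l$, the equilibrium aggregate is $\alpha\sum_a(1+\xi_{a,l})$, with $\alpha=n_0/(8N)$. We have $\alpha\sqrt k\ge4\varepsilon$ and
$$kK\ge\frac N{2n_0}\ge\frac{\sqrt{Nk}}4\ge4.$$
Lemma 4 gives cost at least $c_0\Gamma\sqrt N/\log N$, as required. ∎

## VI. Conclusion

For smooth, bounded, strongly monotone multi-cluster aggregative games, the worst-case communication cost of plug and play is determined, up to logarithms, by one packing parameter of the cluster networks. The broadcasting coordinator of [1] can save a factor of order $\sqrt N$ on a planar grid. A polynomial saving is possible only when the reports are randomized.

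The analysis assumes fixed graphs and a known bound on the event rate. We have not optimized the logarithmic factors or the polynomial dependence on $m$, $q$, $\beta$ and $1/\eta$. The optimal cost for a prescribed placement of agents, at all accuracies, remains open.
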